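# A Simple Proof of the Gaussian Efficiency Theorem for Importance Weighted Consensus Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighted consensus Monte Carlo estimates a posterior expectation by averaging and reweighting samples from local posteriors. The main theorem of Liu (2016) says that, for Gaussian local posteriors, one version of the method has the asymptotic error of exact sampling and a second version does at least as well. We derive both assertions from one identity and an orthogonal projection. The proof needs neither the Delta method nor a score expansion of the maximum likelihood estimator, and it accounts for the weights being fitted to the sample they act on. It gives the asymptotic variances for every square integrable test function, and the limits of the exact mean squared errors under a tail condition that holds for all functions of polynomial growth. A counterexample shows that the statement about exact mean squared errors is false without a tail condition.

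## 1 INTRODUCTION

When a dataset is spread over several machines, it is much cheaper to sample from the local posteriors than from the global one. Consensus Monte Carlo (Scott et al., 2013) merges the local draws by a precision weighted average. Liu (2016) adds importance weights to the merged draws in two ways, called *Method I* and *Method II*. Theorem 3.4 of that paper states that, when all local posteriors are Gaussian,

$$\mathrm{MSE}(\hat z_h^{I})=\mathrm{var}_f(h)\ \ge\ \mathrm{MSE}(\hat z_h^{II}),\tag{1}$$

where $f$ is the global posterior, $h$ is a test function, and MSE is the asymptotic mean squared error.

We give a direct proof that treats the two methods together. Both are importance samplers for the same target, one dividing by the true sampling density and the other by the fitted density. The fitted density has the same local means and covariances as the sample. Method II therefore makes no first order error on the part of the integrand that is a sum of local quadratics, and the inequality in (1) is Pythagoras' theorem. One remainder estimate serves both methods.

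**Related Work** The theorem and its auxiliary target are due to Liu (2016). The idea that estimating a known density reduces variance by a projection is due to Henmi & Eguchi (2004) and Henmi et al. (2007). X. Liu (2025) obtains a related variance formula for moment matched Gaussian samples. Separating a fitted function into its limit and a remainder is standard in empirical process theory (van der Vaart & Wellner, 2007). We bound the remainder by conditioning on a sufficient statistic, an idea found in Holst (1981) and Diaconis & Freedman (1988). Comparing part of a conditioned sample with an unconditioned one is also a familiar device for random walk bridges; see, e.g., Caravenna & Chaumont (2013). Our contribution is to combine these ideas into a short and complete proof of (1).

**Outline** Section 2 defines the estimators and recalls the existing argument. Section 3 contains the proof, Section 4 the counterexample, and Section 5 a summary.

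## 2 BACKGROUND AND EXISTING PROOF

Let $f_k=\mathcal N(\mu_k,\Sigma_k)$, $k=1,\dots,m$, be Gaussian densities on $\mathbb R^d$, and put $\theta=(\mu_k,\Sigma_k)_{k\le m}$. Their normalized product is

$$f=\mathcal N\Big(\sum_kW_k\mu_k,\ \Sigma\Big),\qquad \Sigma=\Big(\sum_k\Sigma_k^{-1}\Big)^{-1},\qquad W_k=\Sigma\Sigma_k^{-1}.$$

For $\boldsymbol x=[x^1,\dots,x^m]$, define

$$q(\boldsymbol x)=\prod_kf_k(x^k),\qquad \phi(\boldsymbol x)=\sum_kW_kx^k.$$

Since $\sum_kW_k\Sigma_kW_k^\top=\Sigma$, the law of $\phi$ under $q$ is $f$.

We observe independent draws $\boldsymbol x_1,\dots,\boldsymbol x_n\sim q$, with $n>d$. Let $\hat\theta$ be the maximum likelihood estimator, which consists of the empirical means and covariances with divisor $n$. A hat on $\Sigma,W_k,f,q$ or $\phi$ means that $\theta$ is replaced by $\hat\theta$. The consensus points are $\bar x_i=\hat\phi(\boldsymbol x_i)$, and the auxiliary target is

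$$p(\boldsymbol x)=\hat q(\boldsymbol x)\,\frac{f(\hat\phi(\boldsymbol x))}{\hat f(\hat\phi(\boldsymbol x))}.$$

The law of $\hat\phi$ under $\hat q$ is $\hat f$. Hence $p$ is a probability density, and

$$\hat\phi\sim f\ \text{ under }p,\qquad \phi\sim f\ \text{ under }q.\tag{2}$$

We write $\mathbb E_n[a]=\frac1n\sum_ia(\boldsymbol x_i)$. For a density $\rho$, we write $\mathbb E_\rho[a]=\int a\rho$ and $\|a\|_\rho^2=\mathbb E_\rho[a^2]$, with $\hat\theta$ held fixed in the integral. A plain $\mathbb E$ averages over the sample, and $\mathbb E[Y;A]$ means $\mathbb E[Y1_A]$.

Fix $h\in L^2(f)$, and put $z_h=\mathbb E_f[h]$, $H=h\circ\phi$ and $\hat H=h\circ\hat\phi$. The estimators in Algorithm 1 of Liu (2016) are

$$\hat z_h=\frac{\mathbb E_n[w\hat H]}{\mathbb E_n[w]},\qquad w=\frac p\rho,\qquad \rho=\begin{cases}q&\text{(Method I)},\\ \hat q&\text{(Method II)}.\end{cases}\tag{3}$$

These weights are equations (5) and (6) of that paper, up to constants that cancel. The matrix $\bar\Sigma$ there is the covariance of $\hat\phi$ under $\hat q$, which is our $\hat\Sigma$.

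**Existing Proof** Liu (2016) defines $\mathrm{MSE}(\hat z_h)=\lim_n n\mathbb E[(\hat z_h-z_h)^2]$ and argues for the two halves of (1) separately. For the equality, the MSE is identified with the asymptotic variance given by the Delta method, which is then evaluated using the fourth moment of $h$ and dominated convergence. The inequality is imported from Henmi et al. (2007), whose expansion of the fitted density and of $\hat\theta$ exhibits the score as a control variate.

Both steps treat $p$ and $\hat\phi$ as fixed, although they depend on the sample. This needs justification beyond the fact that the weights tend to one: that is true of both methods, and yet their errors differ. Our two lemmas supply the justification.

**Local Limit Theorem** Besides elementary probability, we use one classical result (Bhattacharya & Ranga Rao, 1976, Theorem 19.1). Let $T_1,T_2,\dots$ be i.i.d. in $\mathbb R^D$, with mean $\tau$ and finite nonsingular covariance $\Gamma$, and suppose that some partial sum has a bounded density. Then for large $r$ the sum $T_1+\dots+T_r$ has a continuous density $g_r$, and $r^{D/2}g_r(r\tau+\sqrt r\,t)\to\mathcal N(t;0,\Gamma)$ uniformly in $t$. In particular,

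$$r^{D/2}\sup g_r\quad\text{and}\quad r^{D/2}g_r(r\tau)\quad\text{have the same finite positive limit.}\tag{4}$$

## 3 ONE PROOF FOR BOTH METHODS

### 3.1 AN EXACT DECOMPOSITION

Let $V$ be the space of functions $\sum_kv_k(x^k)$, where each $v_k$ is a polynomial of degree at most two. It contains the constants and $\ell=\log(\hat q/q)$. By the definition of $\hat\theta$,

$$\mathbb E_n[v]=\mathbb E_{\hat q}[v]\qquad\text{for all }v\in V.\tag{5}$$

Let $R$ be $H$ minus its orthogonal projection onto $V$ in $L^2(q)$. Then $\mathbb E_q[R]=0$, and Pythagoras' theorem gives

$$\sigma_I^2:=\|H-z_h\|_q^2=\mathrm{var}_f(h)\ \ge\ \|R\|_q^2=:\sigma_{II}^2.\tag{6}$$

This will be the inequality (1), because the leading errors of the two methods are the sample averages of $H-z_h$ and $R$.

**Proposition 3.1.** *Let $\Delta=w\hat H-H$, and suppose that $\hat q/q\in L^2(q)$. Then*

$$\mathbb E_n[w\hat H]-z_h=(\mathbb E_n-\mathbb E_\rho)[\Delta]+\begin{cases}\mathbb E_n[H-z_h]&\text{(Method I)},\\ \mathbb E_n[R]-\mathbb E_q[(e^\ell-1-\ell)R]&\text{(Method II)}.\end{cases}$$

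*Proof.* By (2), $z_h=\mathbb E_\rho[w\hat H]$, so the left side is $(\mathbb E_n-\mathbb E_\rho)[\Delta+H]$. For $\rho=q$ this is the claim. For $\rho=\hat q$, (5) lets us replace $H$ by $R$. Finally, $\mathbb E_{\hat q}[R]=\mathbb E_q[(e^\ell-1-\ell)R]$ because $1+\ell\in V$. □

### 3.2 THE REMAINDER

The function $\Delta$ depends on the sample only through $\hat\theta$. We first show that such dependence costs at most a constant factor in the usual variance bound. From now on $n$ is large, and $c,C,C'$ denote positive constants that depend on neither $n$ nor the sample.

**Lemma 3.2.** *There is $C=C(m,d)$ such that every measurable function $a$ of $\boldsymbol x$ and $\hat\theta$ with $\|a\|_{\hat q}<\infty$ satisfies*

$$\mathbb E\big[\big((\mathbb E_n-\mathbb E_{\hat q})[a]\big)^2\,\big|\,\hat\theta\,\big]\le C\|a\|_{\hat q}^2/n.$$

*Proof.* Let $T(\boldsymbol x)$ list the nonconstant monomials in $V$. Fixing $\hat\theta$ is the same as fixing $S=\sum_iT(\boldsymbol x_i)$, which equals $n\mathbb E_{\hat q}[T]$ by (5). Let $g_r$ and $\hat g_r$ be the densities of a sum of $r$ independent copies of $T$ under $q$ and $\hat q$, respectively. The Appendix checks the hypotheses of (4) for these sums.

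For $j\le\lceil n/2\rceil$, the conditional density of $\boldsymbol x_1,\dots,\boldsymbol x_j$ given $S$ is

$$\frac{g_{n-j}\big(S-\sum_{i\le j}T(\boldsymbol x_i)\big)}{g_n(S)}\prod_{i\le j}q(\boldsymbol x_i)=\frac{\hat g_{n-j}\big(S-\sum_{i\le j}T(\boldsymbol x_i)\big)}{\hat g_n(S)}\prod_{i\le j}\hat q(\boldsymbol x_i).$$

The two sides agree because $\hat q=q\,e^{\alpha+\beta^\top T}$ for some $\alpha,\beta$, so that $\hat g_r(t)=g_r(t)e^{r\alpha+\beta^\top t}$.

The fraction on the right is at most $\sup\hat g_{n-j}/\hat g_n(n\mathbb E_{\hat q}[T])$. This number does not depend on $\hat\theta$: standardizing each $x^k$ changes $T$ by an invertible affine map, whose Jacobian cancels. By (4), it is bounded in $n$ and $j$.

Thus, given $\hat\theta$, any $j$ of the points have joint density at most $C$ times that of independent draws from $\hat q$. The sum of $a-\mathbb E_{\hat q}[a]$ over these points therefore has conditional second moment at most $Cj\|a\|_{\hat q}^2$. Split the sample into two such groups and use $(s+t)^2\le2s^2+2t^2$. □

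We apply the lemma on an event of overwhelming probability. Put $\varepsilon=|\hat\theta-\theta|$ and

$$K=\{|\boldsymbol x|\le\log n\},\qquad B_n=\{\varepsilon\le n^{-1/3}\},\qquad A_n=B_n\cap\{\boldsymbol x_1,\dots,\boldsymbol x_n\in K\}.$$

The usual moment bounds for sample averages, Markov's inequality and the Gaussian tail bound give

$$\mathbb E[\varepsilon^r]=O(n^{-r/2}),\qquad \Pr(A_n^c)=O(n^{-r})\qquad\text{for every }r>0.\tag{7}$$

Both $\ell$ and $\log(p/q)$ are quadratic polynomials in $\boldsymbol x$, with coefficients that are smooth in $\hat\theta$ and vanish at $\hat\theta=\theta$. On $B_n$ they are therefore bounded in absolute value by $b=C\varepsilon(1+|\boldsymbol x|^2)$, and $qe^{3b}\le C'e^{-c|\boldsymbol x|^2}$. Using $|e^t-1|\le|t|e^{|t|}$ and $|e^t-1-t|\le t^2e^{|t|}$, we obtain the following, uniformly on $B_n$:

- **(a)** The ratio of any two of $p,q,\hat q$ tends to one uniformly on $K$.
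- **(b)** $\|q/\hat q-1\|_{\hat q}=O(\varepsilon)$ and $\|e^\ell-1-\ell\|_q=O(\varepsilon^2)$.
- **(c)** $\int_{K^c}(p+\rho^2/q)=o(1/n)$.

Call a sequence of random variables $Y_n$ *negligible* if $n\mathbb E[Y_n^2;A_n]\to0$.

**Lemma 3.3.** *For both methods, $(\mathbb E_n-\mathbb E_\rho)[\Delta]$ is negligible.*

*Proof.* By (2), the maps $h\mapsto\hat H\sqrt p$ and $h\mapsto H\sqrt q$ are linear isometries from $L^2(f)$ into $L^2(d\boldsymbol x)$. As $\hat\theta\to\theta$, dominated convergence gives $\hat H\sqrt p\to H\sqrt q$ in $L^2(d\boldsymbol x)$ for bounded continuous $h$. By density, the same holds for all $h\in L^2(f)$.

Put $a=\Delta1_K$. By (a), uniformly on $K$,

$$a\sqrt{\hat q}=(1+o(1))\hat H\sqrt p-(1+o(1))H\sqrt q.$$

Hence $\|a\|_{\hat q}\le\eta_n$ on $B_n$, for some nonrandom $\eta_n\to0$. On $A_n$ we have

$$(\mathbb E_n-\mathbb E_\rho)[\Delta]=(\mathbb E_n-\mathbb E_{\hat q})[a]+\mathbb E_{\hat q}[(1-\rho/\hat q)a]-\int_{K^c}(\hat Hp-H\rho).$$

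The first term is negligible by Lemma 3.2, since $A_n\subset B_n$ and $B_n$ is determined by $\hat\theta$. The second is $O(\varepsilon\eta_n)$ by Cauchy–Schwarz and (b), so it is negligible by (7). The third is $o(n^{-1/2})$ by Cauchy–Schwarz and (c), since $\|\hat H\|_p=\|H\|_q=\|h\|_f$. □

### 3.3 THE THEOREM

Part (i) below is (1) for asymptotic variances, the quantities that the Delta method computes. Part (ii) is (1) for the limits of the exact mean squared errors.

**Theorem 3.4.** *Let all $f_k$ be Gaussian, let $h\in L^2(f)$, and let $\sigma_I^2=\mathrm{var}_f(h)\ge\sigma_{II}^2$ be as in (6). The following hold for $J\in\{I,II\}$.*

*(i). We have $\sqrt n(\hat z_h^J-z_h)\to\mathcal N(0,\sigma_J^2)$ in distribution, and $n\mathbb E[(\hat z_h^J-z_h)^2;A_n]\to\sigma_J^2$.*

*(ii). Suppose that $|h|$ is bounded by a polynomial or, more generally, that $\mathbb E|h(\bar x_1)|^{2+\delta}=O(n^c)$ for some $\delta,c>0$. Then $n\mathbb E[(\hat z_h^J-z_h)^2]\to\sigma_J^2$.*

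*Proof.* (i). Let $\psi=H-z_h$ for Method I and $\psi=R$ for Method II. This is a nonrandom function with mean zero and variance $\sigma_J^2$ under $q$. By (b), Proposition 3.1 applies on $A_n$, and there $\mathbb E_q[(e^\ell-1-\ell)R]=O(n^{-2/3})$. With Lemma 3.3, this shows that

$$\mathbb E_n[w\hat H]-z_h-\mathbb E_n[\psi]\quad\text{is negligible.}\tag{8}$$

Subtracting a constant from $h$ changes neither $\psi$ nor $\hat z_h^J-z_h$, so assume $z_h=0$. By (a), the denominator in (3) tends to one uniformly on $A_n$. Since $n\mathbb E[(\mathbb E_n[\psi])^2]=\sigma_J^2$, it follows that $\hat z_h^J-\mathbb E_n[\psi]$ is negligible.

The central limit theorem and $\Pr(A_n)\to1$ now give the first claim. For the second, $n\mathbb E[(\mathbb E_n[\psi])^2;A_n]$ is at most $\sigma_J^2$, and its lower limit is at least $\sigma_J^2$ by the central limit theorem and Fatou's lemma.

(ii). The Appendix checks that polynomially bounded functions satisfy the moment condition. Again assume $z_h=0$. The estimator is a convex combination of the identically distributed values $h(\bar x_i)$, so $\mathbb E|\hat z_h^J|^{2+\delta}\le n\mathbb E|h(\bar x_1)|^{2+\delta}=O(n^{c+1})$. Hölder's inequality and (7) give $n\mathbb E[(\hat z_h^J)^2;A_n^c]\to0$, and (i) completes the proof. □

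### 3.4 FURTHER DISCUSSIONS

**What Is Simpler.** Proposition 3.1 and (6) replace both halves of the earlier argument, including the theorem of Henmi et al. (2007). The exact relation (5) takes the place of the expansion of $\hat\theta$, so no score or Fisher information is computed, and no fourth moment of $h$ is needed in (i). The two lemmas handle the dependence of $p$ and $\hat\phi$ on the sample, which the earlier argument leaves untreated. They require no smoothness or entropy condition, so $h$ can be the indicator of any Borel set.

**Other Normalizations.** Section 3.3 of Liu (2016) also displays the estimators with denominators $1$ for Method I and $\mathbb E_n[q/\hat q]$ for Method II. Theorem 3.4(i) holds for these too. Indeed, (8) was proved without centering $h$, and by (5) we have, on $A_n$,

$$\mathbb E_n[q/\hat q]-1=(\mathbb E_n-\mathbb E_{\hat q})[e^{-\ell}-1+\ell]=O(\varepsilon^2\log^4n)=o(n^{-1/2}).$$

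## 4 COUNTEREXAMPLE

The statement in Liu (2016) places no condition on $h$. For exact mean squared errors, even finiteness of all moments of $h$ under $f$ is insufficient. The reason is that two local samples can lie close to nearly parallel lines, and all consensus points then fall near the distant intersection.

**Proposition 4.1.** *Let $m=d=2$ and $n\ge3$. Let $h(s,t)=u(s)$, where $u\ge0$ is nondecreasing and not bounded by any polynomial, for example $u(s)=e^s$. Then $\mathbb E[(\hat z_h^J)^2]=\infty$ for both methods.*

*Proof.* For two machines,

$$\bar x_i=x_i^1+\hat\Sigma_1(\hat\Sigma_1+\hat\Sigma_2)^{-1}(x_i^2-x_i^1).$$

The first coordinate of the right side is $N_i/D$, where $N_i$ and $D=\det(\hat\Sigma_1+\hat\Sigma_2)$ are polynomials in the $4n$ sample coordinates. Fix $n$, let $L$ be large, and consider the configuration

$$x_i^1=(i,0),\qquad x_i^2=(i,\,1-i/L),\qquad i=1,\dots,n.$$

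With $\gamma=(n^2-1)/12$, direct calculation gives

$$D=\frac{\gamma^2}{L^2},\qquad \hat\Sigma_1(\hat\Sigma_1+\hat\Sigma_2)^{-1}=\begin{pmatrix}1&L\\0&0\end{pmatrix},\qquad \frac{N_i}{D}=L.$$

These configurations stay in a bounded set as $L\to\infty$. Moving each coordinate by at most $L^{-4}$ therefore changes $N_i$ and $D$ by $O(L^{-4})$, which leaves $N_i/D=L+O(1/L)\ge L-1$ for every $i$.

The sample falls in this box with probability at least $c_nL^{-16n}$, where $c_n>0$ does not depend on $L$. Almost surely on that event, both estimators are convex combinations of values at least $u(L-1)$. Hence $\mathbb E[(\hat z_h^J)^2]\ge c_nL^{-16n}u(L-1)^2$ for all large $L$, and the right side is unbounded. □

For square integrable test functions of this monotone form, polynomial growth is thus necessary and sufficient for the conclusion of Theorem 3.4(ii) when $m=d=2$.

## 5 CONCLUSION

With Gaussian local posteriors, the error of Method I is asymptotically the sample average of $h\circ\phi-z_h$. The error of Method II is the sample average of what remains after projecting out the local quadratics. This gives (1) for asymptotic variances whenever $\mathrm{var}_f(h)$ is finite. It also gives (1) for exact mean squared errors under a tail condition that cannot be dropped.

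## APPENDIX

*Hypotheses of the local limit theorem.* The vector $T$ has all moments. Its covariance is nonsingular because no nontrivial combination of its entries is constant. To find a partial sum with bounded density, it suffices by independence and standardization to consider one machine with standard normal draws $y_1,\dots,y_r$. Take $r=d+2$. Then $s=\sum_iy_i$ is Gaussian and independent of $Q=\sum_iy_iy_i^\top-ss^\top/r$. The matrix $Q$ is Wishart with $d+1$ degrees of freedom, so its density on the positive definite cone is a constant times $e^{-\mathrm{tr}\,Q/2}$. The map $(s,Q)\mapsto(s,Q+ss^\top/r)$ preserves volume, and hence $(\sum_iy_i,\sum_iy_iy_i^\top)$ has a bounded density. □

*Moments of the consensus points.* Since $\hat\Sigma\preceq\hat\Sigma_k$,

$$|\bar x_1|\le\sum_k\mathrm{tr}(\hat\Sigma_k)\,\mathrm{tr}(\hat\Sigma_k^{-1})\,|x_1^k|.$$

The diagonal entries of $\hat\Sigma_k$ and $\hat\Sigma_k^{-1}$ are distributed as constant multiples of $\chi^2_{n-1}/n$ and $n/\chi^2_{n-d}$, respectively. Every fixed moment of these variables is bounded for large $n$, so by Hölder's inequality the same is true of $\bar x_1$. Thus $\mathbb E|h(\bar x_1)|^3=O(1)$ whenever $|h|$ is bounded by a polynomial. □
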